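\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}^0}
\newcommand{\hJ}{\hat{\mathcal{J}}^0_n}
\newcommand{\tM}{\tilde\theta^M_n}
\newcommand{\tK}{\tilde\theta^K_n}
\newcommand{\tC}{\tilde\theta^C_n}
\newcommand{\hG}{\hat\Gamma_n}
\newcommand{\tO}{\tilde O}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Sharp almost sure bounds for variable selection and estimation in volatility regression with exogenous covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
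\maketitle

\begin{abstract}
We ask how small a coefficient can be detected by a selection rule that is eventually correct with probability one. The model is a driftless scalar volatility regression with a H\"older covariate, deterministic or independent of the noise. At stage $n$ the response is seen only at the times $i/n$, and $n$ runs through all integers. We prove a lower bound of order $\rho_n=n^{-1/2}(\log n\,\log\log n)^{1/4}$ for all rules. Under non-degeneracy and a path condition met by Brownian motion, a penalized least squares approximation estimator attains the bound, constant included. At almost every parameter, $\rho_n$ is also the best almost sure rate of estimation. If the $\sqrt n$-scaled error must be bounded in $L^p$ given the covariate, the best constant grows by exactly the factor $(1+\sqrt p/2)^{1/2}$, so that boundedness of all moments excludes the optimal rate.
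\end{abstract}

\section{Introduction}
The LASSO (Tibshirani 1996 \cite{Tib}) and its adaptive version (Zou 2006 \cite{Zou}) select variables by setting small coefficients to zero. In the least squares approximation (LSA) of Wang and Leng (2007 \cite{WL}), the loss is replaced by a quadratic form centered at an initial estimator $\tilde\theta$. Suzuki and Yoshida (2018 \cite{SY}) combined this device with an $L^q$ penalty, $0<q\le1$, and minimized
\begin{align}\label{lsa}
(\theta-\tilde\theta)'\hat G(\theta-\tilde\theta)+\sum_{j=1}^{\sfp}\alpha_n|\tilde\theta_j|^{-\gamma}|\theta_j|^q .
\end{align}
Their P-O estimator selects a model with $\hat G=I_\sfp$ and then refits it without penalty. One of their applications is volatility regression on a fixed time interval.

Suppose that $\sqrt n(\tilde\theta-\theta^*)$ is $L^{\infty-}$-bounded, that is, bounded in every $L^p$. For suitable $\alpha_n$, Theorems 4 and 5 of \cite{SY} bound the probability of keeping a zero coefficient by $O(n^{-L})$ for every $L$. Hence, almost surely, such mistakes occur for only finitely many $n$. However, with the tuning required there, the P-O estimator discards all coefficients below $n^{-1/2+\delta}$ for some $\delta>0$. How far can this threshold be lowered, by any method, if the almost sure conclusion is to be kept?

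When observations accumulate, the answer in regular models is $\sqrt{\log\log n/n}$; see Farrell (1964 \cite{Far}), Hannan and Quinn (1979 \cite{HQ}), and Gassiat and van Handel (2013 \cite{GH}). High-frequency samples do not accumulate, because the grids $\{i/n\}$ and $\{i/(n+1)\}$ share only their end points. The later work on volatility model selection known to us, such as \cite{KY,EM}, considers one $n$ at a time. Almost sure convergence of quadratic variation along non-nested partitions was studied by Dudley (1973 \cite{Dud}) and Fernandez de la Vega (1974 \cite{Vega}). Exponential inequalities and the Borel--Cantelli lemma give the rate $\sqrt{\log n/n}$, and Cont (2026 \cite{Cont}) obtains a bound of this order over shifted uniform grids. We know of no earlier estimator with a smaller almost sure order along all $n$, and of no matching bound for arbitrary procedures.

In this paper we show that the answer is the geometric mean of these two rates. Put
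\begin{align*}
\rho_n=\frac{(\log n\,\log\log n)^{1/4}}{\sqrt n},\qquad c_\tau=\sqrt{32/3}\,(1+\sqrt\tau)\quad(\tau\ge0),
\end{align*}
and let $\Gamma$ be the Fisher information. We treat a scalar response without drift, a parameter of fixed dimension, and a H\"older covariate path on which we condition. A procedure at stage $n$ may use the response on the $n$-th grid only. The upper bounds also need Assumptions \ref{A2} and \ref{A3} below. The results are as follows.
\begin{itemize}
\item \emph{Selection.} Consider rules that almost surely select the true model for all large $n$. Require them to detect a $j$-th coefficient $a\rho_n$ with failure probability $o((\log n)^{-\tau})$, whatever perturbation of order $\rho_n$ the other coefficients receive. This is impossible if $a^2<c_\tau(\Gamma^{-1})_{jj}$. A P-O estimator achieves it if $a^2>c_\tau(\Gamma^{-1})_{jj}$.
\item \emph{Estimation.} At almost every parameter, the smallest almost sure value of $\limsup\rho_n^{-1}|v'(\hat\theta_n-\theta)|$ is $(c_0\,v'\Gamma^{-1}v)^{1/2}$. If $\sqrt n(\hat\theta_n-\theta)$ must be bounded in $L^p$, it is $(c_{p/4}\,v'\Gamma^{-1}v)^{1/2}$.
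\end{itemize}
Since $c_{p/4}\to\infty$, the $L^{\infty-}$-boundedness assumed in \cite{SY} is incompatible with the optimal almost sure rate, outside a null set of parameters.

The rate can be explained informally. The error of a quadratic statistic that couples about $1/\epsilon$ neighboring increments has two parts. One has size $(n\epsilon)^{-1/2}$ and is shared by all grids of similar mesh, so it costs a factor $\sqrt{\log\log n}$. The other has size $(\epsilon/n)^{1/2}$ and depends on the position of the grid points, so it is renewed with each $n$ and costs $\sqrt{\log n}$. Balancing them gives $\rho_n$. For the lower bound we change the covariance of the noise so that one grid sees a different parameter. We then show that the change cannot be detected from the whole path when that grid is chosen at random.

Several tools are borrowed. Our initial estimator uses a realized kernel, a statistic designed in \cite{BHLS} for noisy data. The truncated second moment method is standard in minimax testing \cite{IS,DS}. The passage to almost every parameter follows Bahadur \cite{Bah}, the use of a moment constraint is in the spirit of Brown and Low \cite{BL}, and Theorem \ref{T4} uses the limited translation idea of Efron and Morris \cite{EfM}.

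The model and the initial estimators are defined in Section 2. Section 3 states the lower bounds, and Section 4 gives estimators that attain them. Section 5 contains the proofs, and Section 6 two applications.

\section{Definition of the model and the initial estimators}
Let $W$ be a one-dimensional Wiener process and
\begin{align*}
Y_t=\int_0^t\sigma(X_s,\theta)\,dW_s,\qquad t\in[0,1],
\end{align*}
where $\sigma:\R^{\mathsf d}\times\R^\sfp\to(0,\infty)$ is of class $C^3$. Unless stated otherwise, $X$ is a fixed continuous path. If $X$ is random and independent of $W$, the results apply conditionally on $X$. The parameter space $\Theta$ is a bounded open convex set containing $0$.

Let $P_\theta$ be the law of $Y$ on $C[0,1]$. Put $t_i=i/n$, $I_i=[t_{i-1},t_i)$, $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$ and $\underline t=\lfloor nt\rfloor/n$, and let $\F_n$ be the $\sigma$-field generated by $(Y_{t_i})_{i\le n}$. Define
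\begin{align*}
S=\sigma^2,\qquad g(t,\theta)=\partial_\theta\log S(X_t,\theta),\qquad \Gamma(\theta)=\frac12\int_0^1g(t,\theta)g(t,\theta)'\,dt .
\end{align*}
For the true value $\theta^*\in\Theta$ we write $g=g(\cdot,\theta^*)$, $\Gamma=\Gamma(\theta^*)$ and $\J=\{j;\theta^*_j=0\}$. A \emph{selection rule} is a sequence of $\F_n$-measurable sets $\hJ\subset\{1,\dots,\sfp\}$ of discarded indices. It is \emph{strongly consistent} at $\theta^*$ if $\hJ=\J$ for all large $n$, $P_{\theta^*}$-a.s.

\begin{assumption}\label{A1}
$X$ is H\"older continuous of some order $\beta\in(0,1/2]$.
\end{assumption}
\begin{assumption}\label{A2}
$\int_0^1|X_t-X_{\underline t}|\,dt=O(n^{-1/2})$.
\end{assumption}
\begin{assumption}\label{A3}
$\Gamma$ is positive definite, and $S(X_\cdot,\theta)\not\equiv S(X_\cdot,\theta^*)$ for every $\theta\in\bar\Theta\setminus\{\theta^*\}$.
\end{assumption}

For $n\ge3$ we abbreviate $\ell_1=\log n$, $\ell_2=\log\log n$ and $\delta_n=\ell_2^{-1/4}$. Given $\tau\ge0$, let
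\begin{align*}
\lambda=1+\sqrt\tau,\qquad h=\frac{\sqrt{c_\tau}}{2\lambda},\qquad \epsilon_n=\lambda\sqrt{6\ell_2/\ell_1}.
\end{align*}
These numbers satisfy
\begin{align}\label{id}
\frac{2\ell_2}{n\epsilon_n}=h^2\rho_n^2,\qquad \frac{\epsilon_n\ell_1}{3n}=\lambda^2h^2\rho_n^2,\qquad 4\lambda^2h^2=c_\tau .
\end{align}
Let $\omega_n$ be the smallest number of the form $\exp(m/\log m)$, with an integer $m\ge3$, that is at least $n\epsilon_n$. Denote its index by $m(n)$, and put $r_n=\exp(-\omega_n/n)$. Consecutive numbers of this form have ratio $1+O(1/\log m)$, so
\begin{align}\label{round}
\log m(n)=\ell_2+O(\log\ell_2),\qquad 1-r_n=\epsilon_n\{1+O(1/\ell_2)\}.
\end{align}

Write $g_i(\theta)=g(t_{i-1},\theta)$ and $\xi_i(\theta)=\Delta_iY/\sigma(X_{t_{i-1}},\theta)$. The quasi maximum likelihood estimator (QMLE, \cite{UY}) $\tM$ is a measurable maximizer on $\bar\Theta$ of
\begin{align*}
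\mathbb H_n(\theta)=-\frac12\sum_{i=1}^n\{\log S(X_{t_{i-1}},\theta)+n\xi_i(\theta)^2\}.
\end{align*}
For $0\le r<1$, with $0^0=1$, let
\begin{align*}
\Psi_n^r(\theta)&=\sum_{i,j=1}^nr^{|i-j|}g_i(\theta)\xi_i(\theta)\xi_j(\theta)-\frac1n\sum_{i=1}^ng_i(\theta),\\
\hG&=\frac1{2n}\sum_{i=1}^ng_i(\tM)g_i(\tM)'+\frac1nI_\sfp .
\end{align*}
Note that $\Psi^0_n=2n^{-1}\partial_\theta\mathbb H_n$. The \emph{kernel estimator} $\tK$ is the projection onto $\bar\Theta$ of
\begin{align*}
\tM+(2\hG)^{-1}\Psi_n^{r_n}(\tM).
\end{align*}

\section{Lower bounds for arbitrary procedures}
For $N<n\le N^2$, let $w_n=w_{N,n}$ be the weights proportional to $1/n$ with sum one. Sums involving $w_n$ run over this range.

\begin{theorem}[Lower bound for selection]\label{T1}
Suppose that Assumption \ref{A1} holds. Let $\tau\ge0$, let $u\in\R^\sfp$ satisfy $u'\Gamma u<c_\tau$, and put $\theta_n=\theta^*+\rho_nu$. Then, for any events $F_n\in\F_n$,
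\begin{align}\label{main}
P_{\theta^*}[F_n\text{ for all large }n]\le\liminf_{N\to\infty}\sum_nw_n\min\bigl\{1,(\log n)^\tau P_{\theta_n}[F_n]\bigr\}.
\end{align}
\end{theorem}

To apply this, let $\Gamma$ be positive definite, $j\in\J$ and $0<a^2<c_\tau(\Gamma^{-1})_{jj}$. Take $F_n=\{j\in\hJ\}$, and let $u$ be the multiple of the $j$-th column of $\Gamma^{-1}$ with $u_j=a$. Then $u'\Gamma u=a^2/(\Gamma^{-1})_{jj}<c_\tau$. By \eqref{main}, a rule that misses the $j$-th variable under $\theta_n$ with probability $o((\log n)^{-\tau})$ selects it wrongly for infinitely many $n$, $P_{\theta^*}$-a.s. In the case $\tau=0$, \eqref{main} also shows that every strongly consistent rule has vanishing average power: $\sum_nw_nP_{\theta_n}[j\notin\hJ]\to0$.

\begin{theorem}[Lower bound for estimation]\label{T2}
Suppose that Assumption \ref{A1} holds and that $\Gamma(\theta)$ is positive definite on $\Theta$. Let $\hat\theta_n$ be any $\F_n$-measurable estimators and $v\in\R^\sfp$.
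\begin{enumerate}
\item[(a)] For Lebesgue almost every $\theta\in\Theta$,
\begin{align*}
\limsup_{n\to\infty}\rho_n^{-1}|v'(\hat\theta_n-\theta)|\ge\sqrt{c_0\,v'\Gamma(\theta)^{-1}v}\qquad P_\theta\text{-a.s.}
\end{align*}
\item[(b)] Let $p>0$. For almost every $\theta\in\Theta$ such that $\sup_nE_\theta|\sqrt n\,v'(\hat\theta_n-\theta)|^p<\infty$, the same inequality holds with $c_{p/4}$ in place of $c_0$.
\end{enumerate}
\end{theorem}

In \cite{SY} the moments are taken over $X$ as well. The next statement covers that situation.

\begin{corollary}\label{C1}
Let $X$ be independent of $W$, with a law free of $\theta$ and with paths satisfying Assumption \ref{A1}. Let $\hat\theta_n$ be a measurable function of $X$ and $(Y_{t_i})_{i\le n}$. For almost every $\theta\in\Theta$ at which $\sqrt n(\hat\theta_n-\theta)$ is unconditionally $L^{\infty-}$-bounded, $\limsup\rho_n^{-1}|\hat\theta_n-\theta|=\infty$ a.s.
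\end{corollary}

\section{P-O estimator and attainment of the bounds}
Fix $\tau\ge0$, $q\in(0,1]$ and $\gamma>-(1-q)$. We use \eqref{lsa} with $\hat G=I_\sfp$, the initial estimator $\tK$ and studentized weights. With $C_q=\sup_{x>0}x^{1-q}(2-x)$, put
\begin{align*}
z_n^j=h(1+\lambda+\delta_n)\rho_n\sqrt{(\hG^{-1})_{jj}},\qquad
\kappa_n^j=C_q(z_n^j)^{2-q+\gamma}|\tilde\theta^K_{n,j}|^{-\gamma},
\end{align*}
and let
\begin{align*}
\hat\theta_n^{(q)}\in\underset{\theta\in\R^\sfp}{\operatorname{argmin}}\sum_{j=1}^\sfp\bigl\{(\theta_j-\tilde\theta^K_{n,j})^2+\kappa_n^j|\theta_j|^q\bigr\},
\end{align*}
with $\hat\theta^{(q)}_{n,j}=0$ whenever $\tilde\theta^K_{n,j}=0$. Set $\hJ=\{j;\hat\theta^{(q)}_{n,j}=0\}$. The P-O estimator $\check\theta_n$ maximizes $\mathbb H_n$ on $\{\theta\in\bar\Theta;\theta_j=0\text{ for }j\in\hJ\}$.

\begin{theorem}[Optimal selection]\label{T3}
Under Assumptions \ref{A1}--\ref{A3}, the following hold.
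\begin{enumerate}
\item[(a)] $\hJ$ is strongly consistent at $\theta^*$. Thus, almost surely, $\check\theta_n$ is a QMLE of the true submodel for all large $n$.
\item[(b)] If $j\in\J$ and $u\in\R^\sfp$ satisfies $u_j^2>c_\tau(\Gamma^{-1})_{jj}$, then
\begin{align*}
P_{\theta^*+\rho_nu}[j\in\hJ]=o((\log n)^{-\tau}).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) keeps the almost sure consequence of the error bound $O(n^{-L})$ in \cite{SY}, not that bound itself. The change of initial estimator is necessary: under the same assumptions, $\limsup\rho_n^{-1}|\tilde\theta^M_{n,j}-\theta_j^*|=\infty$ a.s.\ for every $j$. We verify this after the proof of Theorem \ref{T3}.
\end{remark}

Write $|x|_A=\sqrt{x'Ax}$. For a deterministic sequence $D_n>0$, let $\tC$ be the point nearest to $\tM$ among the points $\theta$ of the segment $[\tK,\tM]$ with $|\theta-\tK|_{\hG}\le D_n$.

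\begin{theorem}[Optimal estimation]\label{T4}
Under Assumptions \ref{A1}--\ref{A3}, the following hold with respect to $P_{\theta^*}$.
\begin{enumerate}
\item[(a)] Let $p\ge0$, $\tau=p/4$ and $D_n=h(\sqrt\tau+3\delta_n)\rho_n$. Then $P[\tC=\tM]\to1$, $\sup_nE|\sqrt n(\tC-\theta^*)|^p<\infty$, and for every $v\in\R^\sfp$,
\begin{align*}
\limsup_{n\to\infty}\rho_n^{-1}|v'(\tC-\theta^*)|\le\sqrt{c_{p/4}\,v'\Gamma^{-1}v}\qquad\text{a.s.}
\end{align*}
\item[(b)] If $D_n/\rho_n\to\infty$, however slowly, then $\sqrt n(\tC-\theta^*)$ is $L^{\infty-}$-bounded and $\tC-\theta^*=O(D_n)$ a.s.
\end{enumerate}
\end{theorem}

\section{Proofs}
We write $x_n=\tO(y_n)$ if $x_n=O(\ell_1^Ly_n)$ for some constant $L$. The constants in $O$ and $\tO$ are nonrandom. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-L})$ for every $L$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$ or $L^2([0,1]^2)$. A kernel $C$ is identified with its integral operator, so $\|C\|$ is the Hilbert--Schmidt norm. We use the same norm for matrices.

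\subsection*{Preliminary lemmas}
For a symmetric deterministic kernel $C\in L^2([0,1]^2)$, put
\begin{align*}
Z(C)=\int_0^1\int_0^tC(t,s)\,dW_s\,dW_t .
\end{align*}
The first lemma is standard.

\begin{lemma}\label{L1}
(a) If $\|C\|_\op\le1/2$, then
\begin{align*}
\Bigl|\log Ee^{Z(C)}-\tfrac14\|C\|^2\Bigr|\le\|C\|_\op\|C\|^2 .
\end{align*}
Under the probability $P^C$ with density $e^{Z(C)}/Ee^{Z(C)}$, the integrals $\int\phi\,dW$ are jointly centered Gaussian with covariance operator $(I-C)^{-1}$.

(b) $P[|Z(C)|>\|C\|\sqrt x+\|C\|_\op x]\le2e^{-x}$ for $x>0$. In particular, for any kernels $C_n$, $Z(C_n)=\tO(\|C_n\|)$ w.o.p.\ and $E|Z(C_n)|^p=O(\|C_n\|^p)$.
\end{lemma}
\begin{proof}
If $\mu_k$ are the eigenvalues of $C$, then $Z(C)=\frac12\sum_k\mu_k(\zeta_k^2-1)$ with independent standard normal $\zeta_k$. Hence $\log Ee^{tZ(C)}=\sum_{j\ge2}\sum_k(t\mu_k)^j/(2j)$ for $|t|\|C\|_\op<1$, and under $P^C$ the $\zeta_k$ are independent $N(0,(1-\mu_k)^{-1})$. This gives (a). The series is at most $t^2\|C\|^2/\{4(1-|t|\|C\|_\op)\}$, and the Chernoff bound gives (b); see \cite[Section 2.4]{BLM}.
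\end{proof}

On $\R^2$ define
\begin{gather*}
k_r(x,y)=r^{|\lfloor x\rfloor-\lfloor y\rfloor|},\qquad \bar k_r(x,y)=\int_0^1k_r(x+t,y+t)\,dt,\\
k_r^\circ=k_r-\bar k_r,\qquad k^{\rm s}_r(x,y)=r^{|x-y|}.
\end{gather*}
For $r>0$, each $d\in\{k_r,\bar k_r,k^\circ_r,k_r-k_r^{\rm s}\}$ is symmetric and satisfies
\begin{align}\label{env}
d(x+1,y+1)=d(x,y),\qquad |d(x,y)|\le\min\{1,r^{|x-y|-1}\}.
\end{align}
For a function $f$ on $[0,1]$, put
\begin{align*}
\K_n(f,d)(t,s)=\frac{f(t)+f(s)}2\,d(nt,ns),\qquad \nu(d)=\int_\R\int_0^1d(x+z,x)^2\,dx\,dz .
\end{align*}

\begin{lemma}\label{L2}
Let $r=r_n$.

(a) Up to factors $1+O(1/\ell_2)$, both $\nu(k_r)$ and $\nu(\bar k_r)$ equal $1/\epsilon_n$, and both $\nu(k_r^\circ)$ and $\nu(k_r-k_r^{\rm s})$ equal $\epsilon_n/6$.

(b) For integers $i,j$, the integral over $[i,i+1)\times[j,j+1)$ of
\begin{align*}
d_r=\frac{1-r}{1+r}\,\bar k_r+\frac{1+4r+r^2}{1-r^2}\,k_r^\circ
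\end{align*}
is $1$ if $i=j$ and $0$ otherwise.

(c) For $d\in\{k_r,\bar k_r,k^\circ_r,k_r-k_r^{\rm s}\}$, uniformly over $f$ with bounded $\beta$-H\"older norm,
\begin{align*}
\|\K_n(f,d)\|^2=n^{-1}\{\nu(d)\|f\|^2+\tO(n^{-\beta})\},
\end{align*}
and the operator norm and the $L^1$ norm of $\K_n(f,d)$ are $\tO(1/n)$.
\end{lemma}
\begin{proof}
(a) Let $z=l+y$ with an integer $l\ge0$ and $y\in[0,1)$. If $x$ is uniform on $[0,1)$, then $k_r(x+z,x)$ equals $r^l$ with probability $1-y$ and $r^{l+1}$ with probability $y$. Its mean $\bar k_r$ is therefore the linear interpolant of $r^{|z|}$ between integers, and its variance is $y(1-y)(1-r)^2r^{2l}$. Thus
\begin{align*}
\nu(k_r)=\frac{1+r^2}{1-r^2},\qquad\nu(k_r^\circ)=\frac{1-r}{3(1+r)},\qquad\nu(\bar k_r)=\nu(k_r)-\nu(k_r^\circ).
\end{align*}
The interpolation error is at most $(\log r)^2r^l/8$, so
\begin{align*}
\nu(k_r-k_r^{\rm s})=\nu(k_r^\circ)+\nu(\bar k_r-k_r^{\rm s})=\nu(k_r^\circ)+O(\epsilon_n^3).
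\end{align*}
Now use \eqref{round}.

(b) With $l=i-j$, the integral of $\bar k_r$ over the square is $\frac23r^{|l|}+\frac16(r^{|l-1|}+r^{|l+1|})$. So the integral of $k_r^\circ$ is $(1-r)/3$ if $l=0$, and $-r^{|l|}(1-r)^2/(6r)$ otherwise. The claim follows from $d_r=\frac{1-r}{1+r}k_r+\frac{6r}{1-r^2}k^\circ_r$.

(c) By \eqref{env}, $\sup_t\int|\K_n(f,d)(t,s)|\,ds=\tO(1/n)$. This bounds the $L^1$ norm and, by Schur's test, the operator norm. In the squared norm, the region $|t-s|>\ell_1^3/n$ contributes $O(n^{-L})$ for every $L$. Elsewhere $\{f(t)+f(s)\}/2=f(\underline t)+\tO(n^{-\beta})$. Hence each strip $I_i\times[0,1]$ contributes $n^{-2}\{f(t_{i-1})^2\nu(d)+\tO(n^{-\beta})\}$, except for $\tO(1)$ strips near the ends, which contribute $\tO(n^{-2})$. Summing over $i$ finishes the proof.
\end{proof}

The next lemma shows that the part $k_r^\circ$ belongs to a single grid. Fix $\eta\in(0,1/2)$ and put $M=\lceil n^{\eta/3}\rceil$. We say that a positive integer $m$ \emph{resonates} with $n$ if $|an+bm|<M$ for some integers $a,b$ with $0<|a|,|b|\le M$. At most $8M^3=O(n^\eta)$ integers resonate with $n$, and $n$ is one of them.

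\begin{lemma}\label{L3}
Let $f$ be $\beta$-H\"older and $0<r<1$. Suppose that $d=\bar k_r$, or that $d=k_r^\circ$ and $m$ does not resonate with $n$. Then, uniformly in $m$ and $r$,
\begin{align*}
\langle\K_n(f,k^\circ_{r_n}),\K_m(f,d)\rangle=\tO(n^{-1}M^{-\beta}).
\end{align*}
\end{lemma}
\begin{proof}
The inner product equals $\int_{-1}^1\int_0^1G_z(s)\phi_z(ns)\psi_z(ms)\,ds\,dz$, where
\begin{gather*}
G_z(s)=\tfrac14\{f(s+z)+f(s)\}^2\,1_{\{s,\,s+z\in[0,1]\}},\\
\phi_z(x)=k_{r_n}^\circ(x+nz,x),\qquad\psi_z(x)=d(x+mz,x).
\end{gather*}
Both $\phi_z$ and $\psi_z$ are $1$-periodic step functions with at most two jumps per period. They are bounded by $V_z=r_n^{n|z|-1}$ and by $1$, respectively. So their Fourier coefficients of indices $a$ and $b$ are $O(V_z/(1+|a|))$ and $O(1/(1+|b|))$. Moreover $\phi_z$ has mean zero, and $\psi_z$ is constant if $d=\bar k_r$.

By Parseval's identity and the Cauchy--Schwarz inequality, truncating both series to $|a|,|b|\le M$ changes the inner integral by $O(V_zM^{-1/2})$. Each remaining term has $a\ne0$ and a frequency $l=an+bm$ with $|l|\ge M$. Since $\|G_z(\cdot+y)-G_z\|_{L^1(\R)}=O(|y|^\beta)$ uniformly in $z$, the Fourier coefficient of $G_z$ at $l$ is $O(|l|^{-\beta})$. The inner integral is therefore $O(V_zM^{-\beta}\log^2M)$. Finally $\int V_z\,dz=\tO(1/n)$.
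\end{proof}

\subsection*{Proof of Theorem \ref{T1}}
\begin{proposition}\label{P1}
Under the assumptions of Theorem \ref{T1}, there are probabilities $Q_n$ on $C[0,1]$ such that
\begin{enumerate}
\item[(i)] $Q_n[F]\le(\log n)^\tau P_{\theta_n}[F]+o(1)$ uniformly in $F\in\F_n$;
\item[(ii)] $\sum_nw_nQ_n\to P_{\theta^*}$ in total variation as $N\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
We work under $P=P_{\theta^*}$, with $W=\int\sigma(X_s,\theta^*)^{-1}dY_s$, and take $n$ large.

\emph{Step 1: construction.} Let $f=u'g$. It is $\beta$-H\"older and $\|f\|^2=2u'\Gamma u$. Put $\vartheta=u'\Gamma u/c_\tau$ and choose $\eta>0$ with $\vartheta<1-2\eta$. With $r=r_n$, define
\begin{align*}
A_n=\frac{n\rho_n}{\lambda}\,\frac{1-r}{1+r}\,\K_n(f,\bar k_r),\qquad
B_n=n\rho_n\,\frac{1+4r+r^2}{1-r^2}\,\K_n(f,k_r^\circ).
\end{align*}
The two fractions involving $r$ are equivalent to $\epsilon_n/2$ and $3/\epsilon_n$. By Lemma \ref{L2} and \eqref{id},
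\begin{align}
a_n:=\tfrac14\|A_n\|^2&=\frac{n\rho_n^2\epsilon_n}{8\lambda^2}\{u'\Gamma u+o(1)\}=\{\vartheta+o(1)\}\ell_2,\label{an}\\
b_n:=\tfrac14\|B_n\|^2&=\frac{3n\rho_n^2}{4\epsilon_n}\{u'\Gamma u+o(1)\}=\{\vartheta+o(1)\}\ell_1.\label{bn}
\end{align}
Both kernels have supremum norm $\tO(n^{1/2})$, and operator and $L^1$ norms $\tO(n^{-1/2})$. By Lemma \ref{L3}, $\langle A_n,B_n\rangle\to0$. By Lemma \ref{L1}(a),
\begin{align}\label{mgf}
\log Ee^{Z(C)}=\tfrac14\|C\|^2+o(1)\qquad(N\to\infty),
\end{align}
uniformly over linear combinations $C$ of $A_n,B_n,A_m,B_m$ with bounded coefficients and $N<n,m\le N^2$.

Set $Q_n=P^{A_n+B_n}$ and $R_n=P^{\lambda A_n+B_n}$. For $|t|\le1$, \eqref{mgf} gives
\begin{align*}
\log E_{Q_n}e^{t\{Z(A_n)-2a_n\}}=t^2a_n+o(1),
\end{align*}
and similarly for $B_n$. Taking $t=\pm\ell_2^{-1/2}$ and $t=\pm\ell_1^{-1/2}$, respectively, we find that under $Q_n$
\begin{align}\label{typ}
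Z(A_n)=2a_n+O_p(\sqrt{\ell_2}),\qquad Z(B_n)=2b_n+O_p(\sqrt{\ell_1}).
\end{align}

\emph{Step 2: on the $n$-th grid, $R_n$ imitates $P_{\theta_n}$.} Let $C=\lambda A_n+B_n=n\rho_n\K_n(f,d_r)$ and $s_i^2=\int_{I_i}S(X_t,\theta^*)\,dt$. Let $U,U_0:\R^n\to L^2[0,1]$ be the isometries that send the $i$-th basis vector to $s_i^{-1}\sigma(X_\cdot,\theta^*)1_{I_i}$ and to $\sqrt n\,1_{I_i}$. The intervals are disjoint, so $\|U-U_0\|_\op=O(n^{-\beta})$.

Under $R_n$, the vector $(\Delta_iY/s_i)_i$ is centered Gaussian with covariance $U^*(I-C)^{-1}U$. Up to errors $\tO(n^{-\beta})$ in Hilbert--Schmidt norm,
\begin{align*}
U^*(I-C)^{-1}U\approx I+U^*CU\approx I+U_0^*CU_0\approx I+\rho_n\operatorname{diag}(f(t_{i-1})).
\end{align*}
Indeed, the first error is at most $2\|C\|_\op\|C\|$ and the second at most $2\|U-U_0\|_\op\|C\|$. For the third, replacing $f(t)$ by $f(\underline t)$ changes $C$ by $\tO(n^{-\beta})$, and Lemma \ref{L2}(b) then gives equality.

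Under $P_{\theta_n}$ the same vector is centered Gaussian with a diagonal covariance, whose entries are $1+\rho_nf(t_{i-1})+O(\rho_nn^{-\beta}+\rho_n^2)$. So the two covariances differ by $\tO(n^{-\beta})$ in Hilbert--Schmidt norm, and both have spectrum in $[1/2,2]$. The Kullback--Leibler divergence of the two laws is then $\tO(n^{-2\beta})$. By Pinsker's inequality,
\begin{align}\label{tv}
\sup_{F\in\F_n}|R_n[F]-P_{\theta_n}[F]|=\tO(n^{-\beta}).
\end{align}

\emph{Step 3: proof of (i).} If $\tau=0$, then $Q_n=R_n$ and \eqref{tv} suffices. If $\tau>0$, then \eqref{mgf} and \eqref{typ} show that under $Q_n$
\begin{align*}
\log\frac{dQ_n}{dR_n}=-(\lambda-1)Z(A_n)+(\lambda^2-1)a_n+o(1)=\tau a_n+O_p(\sqrt{\ell_2}).
\end{align*}
By \eqref{an}, this is at most $\tau\ell_2$ with $Q_n$-probability tending to one. Hence $Q_n[F]\le\ell_1^\tau R_n[F]+o(1)$ uniformly in $F$, and \eqref{tv} gives (i).

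\emph{Step 4: proof of (ii).} We have $L_n:=dQ_n/dP=\exp\{Z(A_n)-a_n+Z(B_n)-b_n+o(1)\}$, where the $o(1)$ is nonrandom. Let
\begin{align*}
\Omega_n=\{Z(A_n)-a_n\le(1-2\eta)\ell_2,\ Z(B_n)-b_n\le(1-2\eta)\ell_1\}
\end{align*}
and $\tilde L=\sum_nw_nL_n1_{\Omega_n}$. By \eqref{an}, \eqref{bn} and \eqref{typ}, $Q_n[\Omega_n]\to1$. Thus $E|\sum_nw_nL_n-\tilde L|\to0$ and $E\tilde L\to1$. It remains to show that $\limsup E\tilde L^2\le1$, for then $\tilde L\to1$ in $L^2$. We use
\begin{align*}
E\tilde L^2\le\sum_nw_n\sum_mw_mE[L_n1_{\Omega_n}L_m]
\end{align*}
and split the inner sum into three parts. Call $m$ \emph{near} if $|\log(m/n)|\le(\log\log N)^2$. All estimates below are uniform in $N<n,m\le N^2$, where $\log n\asymp\log m\asymp\log N$.

If $m$ is not near, we bound the kernel with the smaller index in supremum norm and the other in $L^1$. This gives
\begin{align*}
\langle A_n+B_n,A_m+B_m\rangle=\tO(e^{-|\log(m/n)|/2})=o(1).
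\end{align*}
By \eqref{mgf}, $E[L_nL_m]=1+o(1)$. These $m$ contribute at most $1+o(1)$.

If $m$ is near and does not resonate with $n$, then $m=n^{1+o(1)}$, and Lemma \ref{L3} gives $\langle B_n,A_m+B_m\rangle=\tO(\sqrt{m/n}\,M^{-\beta})=o(1)$. By the first condition in $\Omega_n$ and \eqref{mgf},
\begin{align*}
E[L_n1_{\Omega_n}L_m]\le2\ell_1^{1-2\eta}E[e^{Z(B_n)-b_n}L_m]=O((\log N)^{1-2\eta}).
\end{align*}
The near integers have total weight $O((\log\log N)^2/\log N)$, so these $m$ contribute $o(1)$.

If $m$ is near and resonates with $n$, both conditions in $\Omega_n$ give $E[L_n1_{\Omega_n}L_m]\le2(n\ell_1)^{1-2\eta}$. There are $O(n^\eta)$ such $m$, each of weight $n^{-1+o(1)}$. They contribute at most $n^{-\eta+o(1)}$. This proves (ii).
\end{proof}

To deduce the theorem, apply (ii) and then (i):
\begin{align*}
P_{\theta^*}\Bigl[\bigcap_{m>N}F_m\Bigr]\le\sum_nw_nQ_n[F_n]+o(1)\le\sum_nw_n\min\{1,(\log n)^\tau P_{\theta_n}[F_n]\}+o(1).
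\end{align*}
As $N\to\infty$, the first term increases to the left side of \eqref{main}. \qed

\subsection*{Proof of Theorem \ref{T2} and Corollary \ref{C1}}
The supremum of $v'u$ over rational $u$ with $u'\Gamma(\theta)u<c$ is $(c\,v'\Gamma(\theta)^{-1}v)^{1/2}$. So we may fix $u$ and prove the lower bound $v'u$ for almost every relevant $\theta$ with $u'\Gamma(\theta)u<c_\tau$, where $\tau=0$ in (a) and $\tau=p/4$ in (b). We use that, for a bounded Borel set $D$, the Lebesgue measure of $D\triangle(D\pm\rho_nu)$ tends to zero.

(a) Let $\varphi:C[0,1]\to[0,1]$ be continuous. Let $\varphi_n$ be its value at the polygonal interpolation of $(Y_{t_i})_{i\le n}$, so that $\varphi_n\to\varphi(Y)$. Put
\begin{align*}
H_n^\pm(\theta)&=\{\pm v'(\hat\theta_n-\theta)\ge\rho_nv'u\},\qquad H^\pm(\theta)=\limsup_nH_n^\pm(\theta),\\
\pi_n^\pm(\theta)&=E_\theta\bigl[\varphi_n1_{\{\pm v'(\hat\theta_n-\theta)\ge0\}}\bigr].
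\end{align*}
Then $\pi_n^\pm(\theta\pm\rho_nu)=E_{\theta\pm\rho_nu}[\varphi_n1_{H_n^\pm(\theta)}]$. For $\tau=0$, Proposition \ref{P1}(i), applied also to complements, says that $Q_n$ and $P_{\theta_n}$ are close in total variation on $\F_n$. Using the proposition at $\theta$ with $\pm u$, we get
\begin{align*}
\limsup_N\sum_nw_n\pi_n^\pm(\theta\pm\rho_nu)\le\lim_NE_\theta\Bigl[\sup_{n>N}\varphi_n1_{H_n^\pm(\theta)}\Bigr]=E_\theta[\varphi1_{H^\pm(\theta)}].
\end{align*}
Integrate this over a Borel subset $D$ of $\Theta_u=\{\theta\in\Theta;u'\Gamma(\theta)u<c_0\}$, using the reverse Fatou lemma. Removing the shifts $\pm\rho_nu$ changes the integrals on the left by $o(1)$. Since $\pi_n^++\pi_n^-\ge E_\theta\varphi_n\to E_\theta\varphi$, adding the two inequalities gives
\begin{align*}
\int_DE_\theta\bigl[\varphi\,(1_{H^+(\theta)}+1_{H^-(\theta)}-1)\bigr]\,d\theta\ge0 .
\end{align*}
As $D$ and $\varphi$ are arbitrary, the finite signed measure $(1_{H^+}+1_{H^-}-1)\,dP_\theta\,d\theta$ on $\Theta_u\times C[0,1]$ is nonnegative on Borel rectangles, and hence nonnegative. Therefore $P_\theta[H^+(\theta)\cup H^-(\theta)]=1$ for almost every $\theta\in\Theta_u$.

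(b) Fix a positive integer $L$. Let $D$ be the Borel set of $\theta\in\Theta$ with $\sup_nE_\theta|\sqrt n\,v'(\hat\theta_n-\theta)|^p\le L$, and put
\begin{align*}
F_n(\theta)=\{v'(\hat\theta_n-\theta)<(v'u-1/L)\rho_n\}.
\end{align*}
If $\theta+\rho_nu\in D$, Markov's inequality gives $P_{\theta+\rho_nu}[F_n(\theta)]\le L^{p+1}(\ell_1\ell_2)^{-\tau}$. Hence
\begin{align*}
\int_D\min\{1,\ell_1^\tau P_{\theta+\rho_nu}[F_n(\theta)]\}\,d\theta\to0 .
\end{align*}
By \eqref{main} and Fatou's lemma, $P_\theta[F_n(\theta)\text{ for all large }n]=0$ for almost every $\theta\in D$ with $u'\Gamma(\theta)u<c_\tau$. Let $L\to\infty$.

For the corollary, apply \eqref{main} conditionally on $X$ and take expectations. By the Fatou and Jensen inequalities, \eqref{main} holds for the unconditional laws if the event on its left is intersected with $\{u'\Gamma u<c_\tau\}$. The proof of (b) then shows that, for almost every $\theta$ in question, $\limsup\rho_n^{-1}v'(\hat\theta_n-\theta)\ge v'u$ a.s.\ on $\{u'\Gamma(\theta)u<c_{p/4}\}$. Let $p\to\infty$ through the integers, and then let $v'u\to\infty$ through rational $u$, with $v\ne0$ fixed. \qed

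\subsection*{Proof of Theorem \ref{T3}}
From now on Assumptions \ref{A1}--\ref{A3} hold, and $\theta_n=\theta^*+\rho_nu$ for an arbitrary fixed $u$, possibly zero. Let $\mathbb S=\{v;v'\Gamma^{-1}v=1\}$. For $v\in\mathbb S$ put $f_v=v'(2\Gamma)^{-1}g$, so that $\|f_v\|^2=1/2$.

\begin{lemma}\label{L4}
Under $P_{\theta_n}$, w.o.p.\ we have $\hG=\Gamma+\tO(n^{-1/2})$ and, uniformly in $v\in\mathbb S$,
\begin{align*}
v'(\tM-\theta_n)&=2Z(\K_n(f_v,k_0))+O(n^{-1/2}),\\
v'(\tK-\theta_n)&=2Z(\K_n(f_v,k_{r_n}))+O(n^{-1/2}),
\end{align*}
where $Z$ is built from the driving Wiener process. Moreover $\sqrt n(\tM-\theta_n)$ is $L^{\infty-}$-bounded, and each moment of $\sqrt n|\tK-\theta_n|$ is $\tO(1)$.
\end{lemma}
\begin{proof}
Let $r\in\{0,r_n\}$ and $\chi(t)=\sigma(X_t,\theta_n)/\sigma(X_{\underline t},\theta_n)$. Then $\xi_i:=\xi_i(\theta_n)=\int_{I_i}\chi\,dW$, $\sup|\chi-1|=O(n^{-\beta})$ and $\int|\chi^2-1|=O(n^{-1/2})$. For a bounded deterministic array $(F_{ij})$,
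\begin{align}\label{quad}
\sum_{i,j}r^{|i-j|}F_{ij}\xi_i\xi_j=\frac1n\sum_iF_{ii}+2Z(C_F)+O(n^{-1/2}),
\end{align}
where $C_F(t,s)=\frac12r^{|i-j|}(F_{ij}+F_{ji})\chi(t)\chi(s)$ on $I_i\times I_j$. By Lemma \ref{L1}(b), $Z(C_F)=\tO(n^{-1/2})$ w.o.p.

Take first $r=0$. By \eqref{quad}, w.o.p.\ $\sum_i(\Delta_iY)^2=O(1)$, so $n^{-1}\mathbb H_n$ has a bounded Lipschitz constant on $\bar\Theta$. Also, for each fixed $\theta$, w.o.p.
\begin{align*}
n^{-1}\mathbb H_n(\theta)=-\frac12\int_0^1\Bigl\{\log S(X_t,\theta)+\frac{S(X_t,\theta^*)}{S(X_t,\theta)}\Bigr\}dt+\tO(n^{-1/2}).
\end{align*}
By Assumption \ref{A3}, the limit has the unique maximizer $\theta^*$ on $\bar\Theta$. Using a finite net, we see that $\tM$ lies w.o.p.\ in any given neighborhood of $\theta^*$. In particular $\Psi_n^0(\tM)=0$ w.o.p.

Since $\partial_\theta\xi_i(\theta)=-g_i(\theta)\xi_i(\theta)/2$,
\begin{align*}
\partial_\theta\Psi_n^r=\sum_{i,j}r^{|i-j|}\{\partial_\theta g_i-\tfrac12g_i(g_i+g_j)'\}\xi_i\xi_j-\frac1n\sum_i\partial_\theta g_i .
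\end{align*}
By \eqref{quad} and Assumption \ref{A2}, w.o.p.\ $\Psi_n^r(\theta_n)=\tO(n^{-1/2})$ and $\partial_\theta\Psi_n^r(\theta_n)=-2\Gamma+\tO(n^{-1/2})$. The inequality $\sum r^{|i-j|}|\Delta_iY\Delta_jY|\le2(1-r)^{-1}\sum(\Delta_iY)^2$ bounds the second derivatives. So w.o.p., for all $\theta\in\bar\Theta$,
\begin{align*}
\Psi_n^r(\theta)=\Psi_n^r(\theta_n)-\{2\Gamma+\tO(n^{-1/2})\}(\theta-\theta_n)+O\bigl((1-r)^{-1}|\theta-\theta_n|^2\bigr).
\end{align*}
For $r=0$ and $\theta=\tM$ in a small enough neighborhood of $\theta^*$, this gives $\tM-\theta_n=\tO(n^{-1/2})$ w.o.p. The claim on $\hG$ follows. Then, for both values of $r$, w.o.p.
\begin{align*}
\tM+(2\hG)^{-1}\Psi_n^r(\tM)-\theta_n=(2\Gamma)^{-1}\Psi_n^r(\theta_n)+\tO(n^{-1}).
\end{align*}
The left side is $\tM-\theta_n$ for $r=0$. It is $\tK-\theta_n$ for $r=r_n$, because the projection is inactive.

Apply \eqref{quad} to each coordinate of $\Psi_n^r(\theta_n)$, with $F_{ij}=g_i(\theta_n)$. Since $\|C_F-\K_n(g,k_r)\|=\tO(n^{-1/2-\beta})$ coordinatewise, Lemma \ref{L1}(b) yields the two expansions. The moment bounds follow from the same lemma, because $\Theta$ is bounded, $\|\K_n(f_v,k_0)\|=O(n^{-1/2})$ and $\|\K_n(f_v,k_{r_n})\|=\tO(n^{-1/2})$.
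\end{proof}

\begin{lemma}\label{L5}
(a) For each fixed $y\ge0$ and all large $n$,
\begin{align*}
P_{\theta_n}\bigl[|\tK-\theta_n|_\Gamma>h(y+\delta_n)\rho_n\bigr]\le\ell_1^{-y^2}e^{-\sqrt{\ell_2}/5}.
\end{align*}
(b) For each $v\in\mathbb S$, $P_{\theta^*}$-a.s.\ for all large $n$,
\begin{align*}
|v'(\tK-\theta^*)|\le h(1+\lambda+\delta_n/2)\rho_n .
\end{align*}
\end{lemma}
\begin{proof}
Let $r=r_n$. All kernels below have operator norm $\tO(1/n)$. So the term $\|C\|_\op x$ in Lemma \ref{L1}(b) will be $o(\delta_n\rho_n)$, as is the remainder in Lemma \ref{L4}.

(a) By Lemma \ref{L2} and \eqref{id}, uniformly in $v\in\mathbb S$,
\begin{align*}
4\|\K_n(f_v,k_r)\|^2=h^2\rho_n^2\ell_2^{-1}\{1+O(1/\ell_2)\}.
\end{align*}
Take $x=(y+\delta_n/2)^2\ell_2\ge y^2\ell_2+\sqrt{\ell_2}/4$. Then $2|Z(\K_n(f_v,k_r))|\le h\{y+\delta_n/2+o(\delta_n)\}\rho_n$ outside an event of probability at most $2e^{-x}$. We have $|z|_\Gamma=\max_{v\in\mathbb S}v'z$, and a net of $O(\ell_2^\sfp)$ points of $\mathbb S$ gives this maximum up to a factor $1-1/\ell_2$. A union bound over the net and Lemma \ref{L4} prove (a).

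(b) Write $\K_n(f_v,k_r)=C_n^{(1)}+C_n^{(2)}$, where
\begin{align*}
C_n^{(1)}(t,s)=\frac{f_v(t)+f_v(s)}2e^{-\omega_n|t-s|},\qquad C_n^{(2)}=\K_n(f_v,k_r-k_r^{\rm s}).
\end{align*}
The kernel $C_n^{(1)}$ depends on $n$ only through $m=m(n)$, and
\begin{align*}
4\|C_n^{(1)}\|^2\le4\|f_v\|^2/\omega_n\le2/(n\epsilon_n)=h^2\rho_n^2/\ell_2 .
\end{align*}
Use Lemma \ref{L1}(b) with $x=\log m+2\log\log m$, and the Borel--Cantelli lemma over $m$. Since $x=\ell_2+O(\log\ell_2)$ by \eqref{round}, almost surely $2|Z(C_n^{(1)})|\le h\rho_n\{1+o(\delta_n)\}$ for large $n$.

By Lemma \ref{L2} and \eqref{id}, $4\|C_n^{(2)}\|^2=\lambda^2h^2\rho_n^2\ell_1^{-1}\{1+O(1/\ell_2)\}$. Now take $x=\ell_1+2\ell_2$ and use the Borel--Cantelli lemma over $n$. Almost surely, $2|Z(C_n^{(2)})|\le\lambda h\rho_n\{1+o(\delta_n)\}$ for large $n$. Adding the two bounds and using Lemma \ref{L4} with $u=0$ proves (b).
\end{proof}

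We turn to the theorem. Let $z=\tilde\theta^K_{n,j}\ne0$. The $j$-th term of the objective at $\theta_j=xz$, minus its value at $0$, is positive for $x<0$. For $x>0$ it equals
\begin{align*}
x^q|z|^q\{\kappa_n^j-|z|^{2-q}x^{1-q}(2-x)\}.
\end{align*}
Hence $j\in\hJ$ if $|z|<z_n^j$, and $j\notin\hJ$ if $|z|>z_n^j$.

(a) Apply Lemma \ref{L5}(b) with $v$ proportional to the $j$-th unit vector, and recall that $\hG-\Gamma=o(\delta_n)$ a.s. It follows that $|\tilde\theta^K_{n,j}-\theta_j^*|<z_n^j$ for all $j$ and all large $n$, and that $z_n^j\to0$. This gives $\hJ=\J$ for all large $n$.

(b) By assumption $|u_j|/\sqrt{(\Gamma^{-1})_{jj}}>2\lambda h$. Suppose that $j\in\hJ$ and that the bound on $\hG$ in Lemma \ref{L4} holds. Then, for large $n$,
\begin{align*}
|\tK-\theta_n|_\Gamma\ge\frac{\rho_n|u_j|-z_n^j}{\sqrt{(\Gamma^{-1})_{jj}}}>h(\lambda-1+\delta_n)\rho_n .
\end{align*}
Lemma \ref{L5}(a) with $y=\lambda-1=\sqrt\tau$ completes the proof. \qed

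\medskip
To verify the remark after Theorem \ref{T3}, fix $L>0$ and let $F_n=\{|\tilde\theta^M_{n,j}-\theta_j^*|\le L\rho_n\}$. Choose $u$ with $u_j>L$, and then $\tau$ with $c_\tau>u'\Gamma u$. By Lemma \ref{L4} and Markov's inequality, $P_{\theta_n}[F_n]$ decays faster than every power of $1/\ell_1$. By Theorem \ref{T1}, almost surely $F_n$ fails infinitely often.

\subsection*{Proof of Theorem \ref{T4}}
By construction,
\begin{align*}
|v'(\tC-\theta^*)|\le|v'(\tK-\theta^*)|+D_n\sqrt{v'\hG^{-1}v}.
\end{align*}
The almost sure statements follow from Lemma \ref{L5}(b), since $h(1+\lambda)+h\sqrt\tau=2\lambda h=\sqrt{c_\tau}$.

Let $H_n=\{\tC\ne\tM\}=\{|\tK-\tM|_{\hG}>D_n\}$. As $\tC$ lies between $\tK$ and $\tM$,
\begin{align}\label{mom}
E|\sqrt n(\tC-\theta^*)|^p\le E|\sqrt n(\tM-\theta^*)|^p+E\bigl[|\sqrt n(\tK-\theta^*)|^p1_{H_n}\bigr].
\end{align}
The first term on the right is bounded by Lemma \ref{L4}. Call a sequence of events \emph{negligible} if their probabilities are $O(\ell_1^{-L})$ for every $L$. By Lemma \ref{L4} and the Cauchy--Schwarz inequality, negligible events contribute $o(1)$ to the second term. The events $\{|\tM-\theta^*|_\Gamma>h\delta_n\rho_n\}$ are negligible by Markov's inequality, because $\sqrt n\,\delta_n\rho_n=\ell_1^{1/4}$. If $y_n\to\infty$, the events $\{|\tK-\theta^*|>y_n\rho_n\}$ are negligible by Lemma \ref{L5}(a).

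In case (b) these facts show that $H_n$ is negligible, so \eqref{mom} is bounded for every $p$.

In case (a), outside negligible events, $H_n$ implies $|\tK-\theta^*|_\Gamma>h(\sqrt\tau+\delta_n)\rho_n$. So $P[H_n]\le2\ell_1^{-\tau}e^{-\sqrt{\ell_2}/5}$ for large $n$, and $P[H_n]\to0$. Split the second term in \eqref{mom} according to whether $|\tK-\theta^*|\le\ell_2\rho_n$. Since $p=4\tau$, that term is at most
\begin{align*}
(\ell_2\sqrt n\rho_n)^pP[H_n]+o(1)\le2\ell_2^{5p/4}e^{-\sqrt{\ell_2}/5}+o(1),
\end{align*}
which tends to zero. \qed

\section{Applications to diffusion type processes}
\subsection{Constant volatility}
Let $Y=\sqrt S\,W$ with $S=e^\theta$, so that $\Gamma=1/2$. By Theorem \ref{T2}(a), any $\F_n$-measurable estimators $\hat S_n$ satisfy, for almost every $S>0$,
\begin{align*}
\limsup_{n\to\infty}\frac{\sqrt n\,|\hat S_n/S-1|}{(\log n\,\log\log n)^{1/4}}\ge\Bigl(\frac{128}3\Bigr)^{1/4}\qquad\text{a.s.}
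\end{align*}
With $\tau=0$, the realized kernel $\hat S_n=\sum_{i,j}r_n^{|i-j|}\Delta_iY\Delta_jY$ equals $S\{1+2Z(\K_n(1,k_{r_n}))\}$. By the proof of Lemma \ref{L5}(b), it satisfies the reverse inequality for every $S$.

\subsection{Ornstein--Uhlenbeck covariates}
Let $\sigma(x,\theta)=\exp(\theta'x)$, and let $X$ be a $\sfp$-dimensional Ornstein--Uhlenbeck process with a non-degenerate diffusion matrix, independent of $W$. This is the model simulated in \cite[Section 8.2]{SY}, without the cap on $\sigma$.

Almost every path satisfies Assumptions \ref{A1}--\ref{A3}. Indeed, $X$ is a linear image of a Wiener process $\tilde W$ plus a Lipschitz path, which gives Assumption \ref{A1}. The variable $n\int_0^1|\tilde W_t-\tilde W_{\underline t}|^2dt$ is an average of $n$ independent variables whose common law is free of $n$ and has all moments. It is almost surely bounded, by a fourth moment estimate and the Borel--Cantelli lemma, and Assumption \ref{A2} follows. Finally, the quadratic covariation matrix of $X$ is non-degenerate, so no nontrivial combination $v'X$ vanishes identically. Hence $\Gamma=2\int_0^1X_tX_t'\,dt$ is positive definite and Assumption \ref{A3} holds for every $\theta^*$.

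Conditionally on $X$, Theorems \ref{T1} and \ref{T3} with $\tau=0$ therefore identify
\begin{align*}
\Bigl(\frac{32}3\log n\,\log\log n\Bigr)^{1/4}\sqrt{\frac{(\Gamma^{-1})_{jj}}n}
\end{align*}
as the detection boundary of strongly consistent rules for the $j$-th coefficient. This is an asymptotic statement, and we make no claim about finite samples.

\end{document}
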